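Claude

*Autonomous unpublished manuscript*

*Research Article*

# Sharp Stability of Hybrid Approximate Proximal Point Methods When the Constraint Set Contains No Minimizer

We study the two hybrid approximate proximal point methods of Ceng, Liou, and Naraghirad when the set onto which they project lies at distance $\Delta>0$ from the minimizers of a convex function. The relative error tolerance $\eta\in(0,1)$ is fixed, and the relaxation parameters have positive limits. In infinite dimensions, the distance from the iterates to the minimizers can be unbounded. For indicator functions and constraint sets of diameter at most $D\ge\Delta$, its worst upper limit, over all dimensions, has exact order $\Delta^sD^{1-s}$ for an explicit $s<1$. The same holds for general convex functions on Euclidean spaces if the proximal parameters tend to infinity. Without relaxation, $s=\sqrt{1-\eta^2}$. Relaxing inside the projection gives a strictly larger exponent than relaxing by the same amount outside it.

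## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $f:H\to(-\infty,+\infty]$ is proper, convex, and lower semicontinuous. We assume that the set $Z$ of minimizers of $f$ is nonempty and that $\min f=0$. An approximate proximal step with tolerance $\eta\in(0,1)$ finds $\overline x_n$ and $e_n$ such that

$$x_n+e_n\in\overline x_n+\lambda_n\partial f(\overline x_n),\qquad \|e_n\|\le\eta\|x_n-\overline x_n\|.\tag{1.1}$$

Rockafellar's inexact method [2] requires summable errors. Solodov and Svaiter [3] showed that a fixed relative tolerance suffices if one moves to the corrected point $\overline x_n-e_n$. He et al. [4] projected this point onto $C$, and Qin et al. [5] studied schemes that are relaxed after the projection. Ceng et al. [1] placed a second relaxation inside the projection:

$$x_{n+1}=\alpha_nu+\beta_nP_C\big[(1-\gamma_n-\delta_n)x_n+\gamma_n(\overline x_n-e_n)+\delta_np_n\big],\tag{1.2}$$

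$$x_{n+1}=\alpha_nx_n+\beta_nP_C\big[(1-\gamma_n-\delta_n)x_n+\gamma_n(\overline x_n-e_n)+\delta_np_n\big].\tag{1.3}$$

Here the coefficients lie in $[0,1]$, $\alpha_n+\beta_n=1$, $\gamma_n+\delta_n\le1$, and $\{p_n\}$ is bounded. We take $x_0,u\in C$. For subdifferentials, their results read as follows.

**Theorem CLN.** *Suppose that $C\supset\operatorname{dom}\partial f$ and $\sum\delta_n<\infty$.*

(a) *If $\lambda_n\to\infty$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\gamma_n\to1$, and $e_n\to0$, then (1.2) converges strongly to $P_Zu$.*

(b) *If $\lambda_n$, $\beta_n$, and $\gamma_n$ have positive lower limits, then (1.3) converges weakly to a point of $Z$.*

The applications in [1, Section 4] retain $P_C$ without stating any relation between $C$ and $f$. Indeed, the proof of (b) needs only $C\cap Z\ne\emptyset$. We ask what remains true when

$$\Delta=\operatorname{dist}(C,Z)$$

is small but positive.

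The exact method is stable. If $f$ is the indicator function $\iota_Z$, the unrelaxed method without errors is the method of alternating projections, and $\operatorname{dist}(x_n,Z)\to\Delta$ [6, 7]. See [8] for two resolvents and [9] for a different kind of inexact projection. For relative errors, the complexity bounds in [10, 11] and the recent convergence theory in [12] assume that the inclusion being solved has a solution. They do not cover the present situation, in which (1.1) no longer forces $e_n\to0$.

We work under the condition

$$\beta_n\to\beta\in(0,1],\qquad\gamma_n\to\gamma\in(0,1],\qquad\delta_n\to0,\qquad\text{with }\beta=1\text{ for (1.2)}.\tag{P}$$

Put $g_n=x_n-\overline x_n+e_n$. The limiting form of both methods is

$$x_{n+1}=(1-\beta)x_n+\beta P_C(x_n-\gamma g_n).\tag{1.4}$$

Define $r$, $\kappa$, $\theta\ge0$, and $s$ by

$$r=\sqrt{1-\eta^2},\qquad\kappa=\frac{\gamma}{2-\beta},\qquad r^2\theta(\theta+\kappa)=1-\kappa,\qquad s=1-\frac{1-r}{1+r^2\theta}.\tag{1.5}$$

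For indicator functions, we prove that $\operatorname{dist}(x_n,Z)=O(n^{(1-s)/2})$ along (1.4). We also construct a sequence in $\ell^2$ that attains this growth along a subsequence, although it starts at the unique point of $C$ nearest to $Z$. If $\operatorname{diam}C\le D$ and $\Delta\le D$, the worst value of $\limsup\operatorname{dist}(x_n,Z)$ for either (1.2) or (1.3) has order $\Delta^sD^{1-s}$. The upper estimates extend to general $f$ under the conditions in Theorems 3.1 and 4.1. Sharpness always refers to estimates independent of the dimension.

Two ideas come from the analysis of subgradient methods. We compare the iterates with moving averages, as Zamani and Glineur do in [13]. Our example opens new coordinates and then shrinks them slowly, following Harvey et al. [14], whose example loses a logarithmic factor. A polynomial loss for the Polyak step size is proved in [15]. The additional ingredients here are Lemmas 2.2 and 2.4, which determine $s$ from the two sides.

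## 2. Preliminaries

The letter $K$ and the constants in $O(\cdot)$ depend only on $\eta,\beta,\gamma$ from now on. The value of $K$ may change between statements. Put $\rho=\beta\gamma$ and $\mu=1/(1+r^2\theta)$. Then $0<\kappa\le1$, $r\le s<1$, and $1-s=\mu(1-r)$. From (1.5) we obtain, in turn,

$$1-\mu=\mu r^2\theta,\qquad\mu-\kappa=\mu r^2\theta^2,\qquad s=\mu r(1+r\theta),\qquad s(1-r\theta)=\kappa r.\tag{2.1}$$

For $\lambda>0$, let

$$E_\lambda(x)=\min_z\big(\|x-z\|^2+2\lambda f(z)\big)^{1/2}.$$

The minimum is attained at $J_\lambda x=(I+\lambda\partial f)^{-1}x$. We have $\|x-J_\lambda x\|\le E_\lambda(x)\le\operatorname{dist}(x,Z)$, with equalities if $f=\iota_Z$.

A pair $(\overline x,g)$ is *admissible at $x$* if

$$g\in\lambda\partial f(\overline x),\qquad\|g-d\|\le\eta\|d\|,\qquad\text{where }d=x-\overline x.$$

This is condition (1.1). If $f=\iota_Z$, the inclusion says that $g$ lies in the normal cone $N_Z(\overline x)$, so $\lambda$ plays no role. A *run* of a method is a sequence generated with admissible pairs. We write $x^+=(1-\beta)x+\beta P_C(x-\gamma g)$ and

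$$\Gamma_t(b)=2\langle g,d-b\rangle-\kappa\|g-tb\|^2.$$

**Lemma 2.1.** *Let $(\overline x,g)$ be admissible at $x$. Then*

$$\|g\|^2+r^2\|d\|^2\le2\langle g,d\rangle,\qquad\|g\|\le2\|d\|,\qquad r\|d\|\le\operatorname{dist}(x,Z).\tag{2.2}$$

*If $c\in C$, $z\in\operatorname{dom}f$, $b=c-z$, and $t\in\mathbb R$, then*

$$\|x^+-c+\gamma tb\|^2\le\|x-c+\gamma tb\|^2-\rho\big[2\lambda(f(\overline x)-f(z))+\Gamma_t(b)\big].\tag{2.3}$$

*Proof.* The first two inequalities follow directly from admissibility. For $z\in Z$, we have $2\langle g,d\rangle\le2\langle g,x-z\rangle\le\|g\|^2+\|x-z\|^2$, which gives the third.

Let $y=P_C(x-\gamma g)$ and $a=x-y$. Then $\langle a-\gamma g,y-c\rangle\ge0$ and $y-c=d-a-b+(\overline x-z)$. Hence

$$\langle a,x-c\rangle\ge\|a\|^2+\gamma\langle g,d-a-b\rangle+\gamma\lambda(f(\overline x)-f(z)).$$

Since $x^+=x-\beta a$, the difference of the two squared norms in (2.3) is at most

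$$-\beta(2-\beta)\|a\|^2+2\rho\langle a,g-tb\rangle-2\rho\big[\langle g,d-b\rangle+\lambda(f(\overline x)-f(z))\big].$$

The first two terms add up to at most $\rho\kappa\|g-tb\|^2$. □

**Lemma 2.2.** *Let $(\overline x,g)$ be admissible and $t=r/s$. For all $b\in H$ and $0\le\tau\le r^2/2$,*

$$\Gamma_t(b)\ge2r\langle b,d\rangle-2t\|b\|^2+\tau\big(\|d\|^2-36r^{-4}\|b\|^2\big).$$

*Proof.* Let $Q=\Gamma_t(b)-2r\langle b,d\rangle+2t\|b\|^2$. Expanding and using (2.1), we find

$$Q=\mu r^2\Big\|d+\theta g-\frac{1+r\theta}{s}\,b\Big\|^2+\mu\big(\eta^2\|d\|^2-\|g-d\|^2\big)\ge0.$$

Since $\kappa\le1$ and $0<t\le1$, (2.2) also gives

$$Q\ge r^2\|d\|^2-6\|d\|\|b\|\ge\frac{r^2}{2}\big(\|d\|^2-36r^{-4}\|b\|^2\big).$$

Take a convex combination of the two bounds. □

**Lemma 2.3.** *Consider a run of (1.4) with $\lambda_n=\lambda$. For $c\in C$ and $b=c-J_\lambda c$,*

$$\|x_N-c+\gamma b\|^2+\rho r^2\sum_{n<N}E_\lambda(x_n)^2\le\|x_0-c+\gamma b\|^2+\rho NE_\lambda(c)^2.$$

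*Proof.* By (2.2) and $\kappa\le1$, we have $\Gamma_1(b)\ge r^2\|d\|^2-\|b\|^2$. Sum (2.3) with $t=1$ and $z=J_\lambda c$. □

The next lemma is the building block of our examples. It converts an error allowance of one unit per step into growth of the squared norm at rate $\rho\mu$.

**Lemma 2.4.** *For every sufficiently large integer $k$ and every $\phi\in[0,1/k]$, there are closed convex cones $A,B\subset\mathbb R^k$, points $\xi_0=0,\xi_1,\dots,\xi_k\in A\cap B$, and vectors $w_n\in B$, $q_n\in\mathbb R^k$ $(0\le n<k)$ such that*

(i) $q_n\in\phi\,\partial\|\cdot\|(w_n)+N_B(w_n)$ *and* $\xi_{n+1}=(1-\beta)\xi_n+\beta P_A(\xi_n-\gamma q_n)$,

(ii) $\|q_n-(\xi_n-w_n)\|^2\le\eta^2\|\xi_n-w_n\|^2+1$,

(iii) $\|w_n\|=O(\sqrt k)$ *and* $\|\xi_k\|^2=\rho\mu k+O(\sqrt k)$.

*If $\beta=1$, then $A=\mathbb R^k$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_{k-1}$ be an orthonormal basis. Put

$$G=\big((1+\theta)^2-\eta^2\theta^2\big)^{-1/2}\le1,\qquad G'=\sqrt{G^2-\phi^2}.$$

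By (1.5), $(2\theta+\kappa)G^2=\mu$. A large constant $L_0$ will be fixed in Step 2.

*Step 1* (construction). At step $n$ we define $w_n,q_n$ and cones $A_n,B_n$, and then set

$$y_n=P_{A_n}(\xi_n-\gamma q_n),\qquad\xi_{n+1}=(1-\beta)\xi_n+\beta y_n.$$

Start with $w_0=0$, $q_0=-G\mathbf e_0$, $A_0=\mathbb R^k$, $B_0=\{\zeta:\langle\mathbf e_0,\zeta\rangle\ge0\}$, and $\Pi_0=\mathbb R\mathbf e_0$. Thus $\xi_1=\rho G\mathbf e_0$.

For $n\ge1$, the vector $\xi_n$ lies in the span of $\mathbf e_0,\dots,\mathbf e_{n-1}$. Put $L=\|\xi_n\|$. Identify $\Pi_n=\operatorname{span}\{\xi_n,\mathbf e_n\}$ with $\mathbb C$ so that $\xi_n=L$ and $\mathbf e_n=i$. Define

$$w_n=\begin{cases}L,&L<L_0,\\L-i\theta G,&L\ge L_0,\end{cases}\qquad q_n=(\phi-iG')\frac{w_n}{|w_n|},\qquad B_n=\{\zeta\in\mathbb R^k:\langle iw_n,\zeta\rangle\ge0\}.$$

If $L\ge L_0$ and $\beta<1$, let $A_n=\{\zeta\in\mathbb R^k:\langle iL-\kappa G,\zeta\rangle\le0\}$. Otherwise let $A_n=\mathbb R^k$. Since $\|q_n\|=G$ and $\|\xi_n-w_n\|\in\{0,\theta G\}$, the triangle inequality gives (ii).

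*Step 2* (growth). Assume inductively that $\rho^2G^2\le L^2\le2n$. If $L<L_0$, then

$$\|\xi_{n+1}\|^2-L^2=\rho^2G^2-2\rho\phi L.\tag{2.4}$$

If $L\ge L_0$, then $\phi\le2L^{-2}$, and so

$$\xi_n-\gamma q_n=L+\frac{\gamma\theta G^2}{L}+i\gamma G+O(L^{-2}).$$

When $\beta<1$, the outward unit normal of $A_n$ is $i-\kappa G/L+O(L^{-2})$. The signed distance of the displayed point from the boundary is $(\gamma-\kappa)G+O(L^{-2})$, which is positive for large $L_0$. Therefore

$$y_n=L+\frac{(\gamma\theta+\kappa(\gamma-\kappa))G^2}{L}+i\kappa G+O(L^{-2}).$$

This also holds when $\beta=1$, because then $\kappa=\gamma$. Using $(2-\beta)\kappa=\gamma$, we obtain

$$\|\xi_{n+1}\|^2-L^2=\rho(2\theta+\kappa)G^2+O(L^{-1})=\rho\mu+O(L^{-1}).\tag{2.5}$$

Choose first $L_0$ and then the lower bound on $k$ large enough that the following hold:

- the increment (2.4) lies in $[\rho^2G^2/2,1]$, and the increment (2.5) lies in $[\rho\mu/2,2]$;
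- $y_n$ lies in the closed first quadrant;
- $\langle w_n,\xi_{n+1}\rangle\ge0$.

This closes the induction and gives $n/K\le\|\xi_n\|^2\le2n$. Only $O(1)$ steps have $L<L_0$, so summation proves (iii).

*Step 3* (compatibility of the cones). Call $\xi_m,w_m,y_m,\xi_{m+1}$ the points of step $m$. Each has nonnegative inner products with $\xi_m$ and $\xi_{m+1}$. Let $F_n=\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_n\}$.

A point of step $m\ge1$ projects onto $F_{m-1}$ as a nonnegative multiple of $\xi_m$. By iteration, for $n<m$ its projection onto $F_n$, and hence onto $\Pi_n$, is a nonnegative multiple of $\xi_{n+1}$.

For $n>m$, a point of step $m$ is orthogonal to $\mathbf e_n$. Its inner product with $\xi_n$ is nonnegative, because $\xi_n$ projects onto $F_m$ as a nonnegative multiple of $\xi_{m+1}$. Its projection onto $\Pi_n$ is thus a nonnegative multiple of $\xi_n$.

Both $A_n$ and $B_n$ contain $\xi_n$ and $\xi_{n+1}$, and membership in either depends only on the projection onto $\Pi_n$. They therefore contain the points of all other steps. Consequently, $A=\bigcap A_n$ contains every $\xi_n$ and $y_n$, and $B=\bigcap B_n$ contains every $\xi_n$ and $w_n$. It follows that $y_n=P_A(\xi_n-\gamma q_n)$ and $N_{B_n}(w_n)\subset N_B(w_n)$, which proves (i). □

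## 3. Main Results

We begin with the upper estimate. It allows additive perturbations so that it can later be applied to (1.2) and (1.3).

**Theorem 3.1.** *There is a constant $K$ with the following property. Let $N\ge1$ and $x_0,\dots,x_N\in C$. For $n<N$, let $(\overline x_n,g_n)$ be admissible at $x_n$ with parameter $\lambda_n$, suppose that $\lambda_{n+1}\le(1+1/(KN))\lambda_n$, and put $\varepsilon_n=\|x_{n+1}-x_n^+\|$. Then, for every $c\in C$,*

$$E_{\lambda_N}(x_N)\le K\Big(N^{-s/2}\|x_0-c\|+N^{(1-s)/2}E_{\lambda_0}(c)+\sum_{n<N}\varepsilon_n\Big).\tag{3.1}$$

*Proof.* Put $t=r/s$, $j_n=J+N-n$, and $m_n=2j_n/s$, where the integer $J$ is large and depends only on $\eta,\beta,\gamma$. Starting from $c_0=c$ and $z_0=J_{\lambda_0}c$, define

$$c_{n+1}=\frac{m_nc_n+x_n}{m_n+1}\in C,\qquad z_{n+1}=\frac{m_nz_n+\overline x_n}{m_n+1}\in\operatorname{dom}f.$$

Let $b_n=c_n-z_n$, $v_n=x_n-c_n+\gamma tb_n$, and

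$$V_n=\|v_n\|^2+\rho(m_n+2)\big(r\|b_n\|^2+2\lambda_nf(z_n)\big).$$

Fix $n<N$ and write $m=m_n$ and $d_n=x_n-\overline x_n$. We estimate the terms of (2.3) for the comparison points $c_{n+1},z_{n+1}$.

First, $x_n-c_{n+1}+\gamma tb_{n+1}=(mv_n+\gamma td_n)/(m+1)$. Young's inequality gives

$$\|x_n-c_{n+1}+\gamma tb_{n+1}\|^2\le(1+m^{-3/2})\frac m{m+2}\|v_n\|^2+m^{-1/2}\|d_n\|^2.\tag{3.2}$$

Second, $d_n=b_{n+1}+m(b_{n+1}-b_n)$ and $m_{n+1}=m-2/s$, so

$$2r\langle b_{n+1},d_n\rangle-2t\|b_{n+1}\|^2\ge r(m_{n+1}+2)\|b_{n+1}\|^2-rm\|b_n\|^2.\tag{3.3}$$

Third, convexity gives $f(\overline x_n)-f(z_{n+1})\ge m(f(z_{n+1})-f(z_n))$. If $K\ge(J+1)/(1-s)$, then

$$\frac{\lambda_{n+1}}{\lambda_n}\le1+\frac{1-s}{j_n}\le\frac m{m_{n+1}+2}.$$

Since $f\ge0$, it follows that

$$\lambda_n\big(f(\overline x_n)-f(z_{n+1})\big)\ge(m_{n+1}+2)\lambda_{n+1}f(z_{n+1})-m\lambda_nf(z_n).\tag{3.4}$$

Let $V^+$ be $V_{n+1}$ with $x_{n+1}$ replaced by $x_n^+$. Apply Lemma 2.2 with $\tau=m^{-1/2}/\rho$, which is at most $r^2/2$ for large $J$. Together with (2.3) and (3.2)–(3.4), this yields

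$$V^+\le(1+m^{-3/2})\frac m{m+2}V_n+36r^{-4}m^{-1/2}\|b_{n+1}\|^2.$$

The last term is $O(j_n^{-3/2})V^+$. For large $J$, we conclude that

$$V^+\le\frac{j_n}{j_n+s}\big(1+O(j_n^{-3/2})\big)V_n,\qquad\sqrt{V_{n+1}}\le\sqrt{V^+}+\varepsilon_n.$$

The product of these factors over any range of indices is $O(1)$, and their product over all $n<N$ is $O(N^{-s})$. Hence

$$\sqrt{V_N}=O\Big(N^{-s/2}\sqrt{V_0}+\sum_{n<N}\varepsilon_n\Big).$$

Finally, $V_0=O(\|x_0-c\|^2+NE_{\lambda_0}(c)^2)$. Since $x_N-z_N=v_N+(1-\gamma t)b_N$, we also have $E_{\lambda_N}(x_N)^2=O(V_N)$. This proves (3.1). □

Neither power of $N$ in (3.1) can be improved.

**Theorem 3.2.** *For all sufficiently large $N$ and all $R,\Delta\ge0$, there are closed convex sets $C,Z$ in a Euclidean space, points $x_0,c\in C$, and a run of (1.4) for $f=\iota_Z$ such that $\|x_0-c\|\le R$, $\operatorname{dist}(c,Z)\le\Delta$, and*

$$\operatorname{dist}(x_N,Z)\ge K^{-1}\big(RN^{-s/2}+\Delta N^{(1-s)/2}\big).$$

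*Proof.* By scaling, it suffices to obtain each of the two terms separately.

*Step 1* (the sets). For $k>k_0$, where $k_0$ is a large constant, put

$$a_k=\Big(\frac{2(1-s)}{\rho r}\Big)^{1/2}k^{-3/2},\qquad\sigma_k=\big(2r(1-r)(1-k^{-1/2})\big)^{1/2}.$$

For large $k_0$, we have $ra_k/\sigma_k\le1/k$ and

$$\sum_{j>k}a_j^2\le\frac{1-s}{\rho rk^2}\le1\qquad(k\ge k_0).\tag{3.5}$$

Let $A^k,B^k$ be the cones of Lemma 2.4 for $\phi=ra_k/\sigma_k$. Let $X$ be the Hilbert sum of the blocks $\mathbb R^k$, $k>k_0$, and let $H=X\times\mathbb R$. Superscripts denote blocks. Define

$$\psi(w)=1+\sum_ka_k\|w^k\|,$$

$$C=\{(\xi,0):\xi^k\in A^k\text{ for all }k\},\qquad Z=\{(w,-\zeta):w^k\in B^k\text{ for all }k,\ \zeta\ge\psi(w)\}.$$

These sets are closed and convex. Their distance is $1$, and it is attained only at $0\in C$ and $(0,-1)\in Z$. By (3.5), $\psi$ is $1$-Lipschitz, whence

$$\operatorname{dist}((\xi,0),Z)\ge\psi(\xi)/\sqrt2.\tag{3.6}$$

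For $\ell>0$, the vector $(q,\ell)$ is normal to $Z$ at $(w,-\psi(w))\in Z$ whenever

$$q^j\in\ell a_j\,\partial\|\cdot\|(w^j)+N_{B^j}(w^j)\qquad\text{for all }j.\tag{3.7}$$

Let $H_M$ be the subspace in which the blocks $k>M$ vanish. Both $P_C$ and $P_Z$ map $H_M$ into itself.

*Step 2* (the excursion of order $M$). Let $M>k_0$. Starting at $0$, we perform stages $k=M,M-1,\dots,k_0+1$, where stage $k$ has $k$ steps. At its beginning, the iterate $(\xi,0)$ satisfies $\xi^j=0$ for $j\le k$ and $\xi^j\in A^j\cap B^j$ for all $j$. Let $h_k=\psi(\xi)$ at this moment, so that $h_M=1$, and let $h_{k_0}$ be the value after the last stage.

In each step of stage $k$, we use the pair

$$\overline x=(w,-\psi(w)),\qquad g=(q,rh_k).$$

In block $k$, the vectors $\xi^k,w^k,q^k$ are the successive vectors of Lemma 2.4 multiplied by $\sigma_kh_k$. In every other block we put

$$q^j=\min\Big\{1,\frac{rh_ka_j}{\|\xi^j\|}\Big\}\xi^j,\qquad w^j=\xi^j-q^j,$$

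with $q^j=0$ if $\xi^j=0$. Then (3.7) holds with $\ell=rh_k$.

The projection $P_C$ acts blockwise. Under (1.4), block $k$ therefore follows Lemma 2.4, while any other block becomes $\xi^j-\rho q^j$, a nonnegative multiple of $\xi^j$. By (3.5), the other blocks lower $\psi(\xi)$ during the whole stage by at most

$$k\rho rh_k\sum_{j>k}a_j^2\le\frac{1-s}{k}h_k.\tag{3.8}$$

By (3.5), (3.8), and Lemma 2.4(iii), $\psi(w)=h_k(1+O(1/k))$ throughout the stage.

We check admissibility. Here $d=(\xi-w,\psi(w))$, and $g-d$ vanishes in all blocks $j\ne k$. Lemma 2.4(ii) and the identity $\eta^2-(1-r)^2=2r(1-r)$ give, for large $k_0$,

$$\begin{aligned}\eta^2\|d\|^2-\|g-d\|^2&\ge\eta^2\psi(w)^2-(\psi(w)-rh_k)^2-\sigma_k^2h_k^2\\&=h_k^2\big(2r(1-r)k^{-1/2}+O(1/k)\big)\\&\ge r(1-r)k^{-1/2}h_k^2.\end{aligned}\tag{3.9}$$

Thus every pair is admissible, with strict inequality.

At the end of the stage, block $k$ contributes to $\psi$ the amount

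$$a_k\sigma_kh_k\sqrt{\rho\mu k}\,\big(1+O(k^{-1/2})\big)=\frac{2(1-s)}{k}h_k\big(1+O(k^{-1/2})\big),$$

because $\mu(1-r)=1-s$. Subtracting (3.8), we get

$$h_{k-1}\ge h_k\Big(1+\frac{1-s}{k}-O(k^{-3/2})\Big).$$

For large $k_0$ these factors exceed $1$, and their product is at least $M^{1-s}/K$. The excursion stays in $H_M$ and takes at most $M^2$ steps. By (3.6), its final point satisfies

$$\operatorname{dist}(x,Z)\ge M^{1-s}/K.\tag{3.10}$$

*Step 3* (the term in $\Delta$). Take $M=\lfloor\sqrt N\rfloor$, restrict the sets to $H_M$, and let $x_0=c=0$. An exact step, that is, one with $e_n=0$, leaves $0$ fixed. Precede the excursion by enough exact steps to make it end at time $N$, and apply (3.10).

*Step 4* (the term in $R$). Keep the blocks $k\le M$ and add a one-dimensional block with index $M+1$, both cones equal to $\mathbb R$, and weight

$$a=\Big(\frac{1-s}{\rho r}\Big)^{1/2}M^{-1}.$$

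Delete the constant $1$ from $\psi$. Now $c=0\in C\cap Z$. Inequality (3.5) remains valid for $k_0\le k\le M$, since $\sum_{k<j\le M}2j^{-3}+M^{-2}\le k^{-2}$. Hence Step 2 applies from the point whose only nonzero coordinate is $\xi^{M+1}=1/a$.

On this coordinate axis, an exact step multiplies the point by $1-\rho a^2/(1+a^2)\ge e^{-a^2}$. As $a^2N=O(1)$, we can again pad the run to length $N$, starting from a point of norm $O(M)$. Then (3.10) gives $\operatorname{dist}(x_N,Z)\ge\|x_0\|M^{-s}/K$. □

The excursions can be joined into one sequence.

**Theorem 3.3.** *There are closed convex sets $C,Z\subset\ell^2$ at distance $1$, with $0$ the unique point of $C$ nearest to $Z$, for which the following hold with $f=\iota_Z$ and $x_0=u=p_n=0$.*

(i) *Some run of (1.4) satisfies $\limsup n^{-(1-s)/2}\operatorname{dist}(x_n,Z)>0$.*

(ii) *For either (1.2) or (1.3), any $\lambda_n>0$, and any coefficients satisfying (P), some run satisfies $\limsup\operatorname{dist}(x_n,Z)=\infty$.*

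*If $\beta=1$, then $C$ is a hyperplane.*

*Proof.* Use the sets from Step 1 of the preceding proof.

*Step 1* (exact steps return to $0$). Let $x=(\xi,0)\in C\cap H_M$ and $P_Zx=(w,-\psi(w))$. Since $P_Z$ is firmly nonexpansive and $P_Z0=(0,-1)$,

$$(1+a_M^2)\|w\|^2\le\|w\|^2+(\psi(w)-1)^2\le\langle w,\xi\rangle.$$

The map $P_C$ ignores the last coordinate, fixes $0$, and is nonexpansive. An exact step of either method therefore stays in $H_M$ and satisfies

$$\|x_{n+1}\|\le\Big(1-\frac{\beta_n\gamma_na_M^2}{1+a_M^2}\Big)\|x_n\|.\tag{3.11}$$

So repeated exact steps converge geometrically to $0$.

*Step 2* (an excursion can be repeated). Lemma 2.3 with $c=0$ and $b=(0,1)$ shows that the excursion of order $M$ stays in the ball of radius $M$. By (2.2), $\|d\|\le(M+1)/r$ along it. Thus (3.9) gives

$$\eta\|d\|-\|g-d\|\ge M^{-3/2}/K.$$

Each pair consequently remains admissible at all points within $M^{-3/2}/(2K)$ of the original iterate.

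Now use the same list of pairs, starting at time $n$. For fixed $g$, the update (1.4) is nonexpansive in $x$. Hence the list is admissible for (1.4) whenever $\|x_n\|\le M^{-3/2}/(2K)$. For (1.2) and (1.3), continuity and (P) give the same conclusion if $n$ is large and $\|x_n\|$ is small, both depending on $M$. In each case, the final point satisfies (3.10) with a larger constant.

*Step 3* (conclusion). Alternating sufficiently long strings of exact steps with excursions of increasing order proves (ii).

For (i), suppose that the run has been constructed up to time $n$. By (3.11), if $M\ge\sqrt n$ is large enough, then $M^2$ further exact steps reduce the norm below $M^{-3/2}/(2K)$. The contraction factor here depends only on the blocks already used. An excursion of order $M$ then achieves (3.10) by time $3M^2$. Repeating this proves (i). □

*Remark 3.4.* These large deviations are rare. For (1.4) with $f=\iota_Z$, Lemma 2.3 gives

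$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\operatorname{dist}(x_n,Z)^2\le\frac{\Delta^2}{1-\eta^2}.$$

This constant is attained. Take $C=\mathbb R\times\{0\}$, $Z=\{(0,-1)\}$, $x_n=(\eta/r,0)$, and $g_n=(0,1)$.

## 4. Applications

We now determine the stability of the two methods on bounded constraint sets. We do not assume that $e_n\to0$.

**Theorem 4.1.** *Suppose that $\operatorname{diam}C\le D$ and $\Delta=\operatorname{dist}(C,Z)\le D$. Let $\{x_n\}$ be a run of (1.2) or (1.3) under (P).*

(i) *If $\limsup\lambda_{n+1}/\lambda_n\le1$, then $\limsup E_{\lambda_n}(x_n)\le K\Delta^sD^{1-s}$.*

(ii) *If $f=\iota_Z$, or if $H$ is finite-dimensional and $\lambda_n\to\infty$, then*

$$\limsup_{n\to\infty}\operatorname{dist}(x_n,Z)\le K\Delta^sD^{1-s}.$$

*Proof.* The iterates lie in $C$. By (2.2), $\{\overline x_n\}$ and $\{g_n\}$ are bounded, so (P) implies $\|x_{n+1}-x_n^+\|\to0$.

For (i), fix $N$ and apply Theorem 3.1 to $x_n,\dots,x_{n+N}$ for large $n$. Since $E_\lambda(c)\le\operatorname{dist}(c,Z)$, taking the infimum over $c\in C$ gives

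$$\limsup_{n\to\infty}E_{\lambda_n}(x_n)\le K\big(DN^{-s/2}+\Delta N^{(1-s)/2}\big).\tag{4.1}$$

Take $N=\lceil D^2/\Delta^2\rceil$, or let $N\to\infty$ if $\Delta=0$.

If $f=\iota_Z$, we may replace every $\lambda_n$ by $1$, so (ii) follows from (i).

In the remaining case, fix $N$. Choose $n_i\to\infty$ such that $\operatorname{dist}(x_{n_i+N},Z)$ tends to the upper limit and $(x_{n_i+l},\overline x_{n_i+l},g_{n_i+l})$ converges for each $0\le l\le N$. For $z\in Z$,

$$0\le\lambda_nf(\overline x_n)\le\langle g_n,\overline x_n-z\rangle,$$

and the right side is bounded. Thus each limiting pair $(\overline x,g)$ satisfies $\overline x\in Z$ and $g\in N_Z(\overline x)$. The limits form a run of (1.4) for $\iota_Z$. Theorem 3.1 now bounds $\limsup\operatorname{dist}(x_n,Z)$ by the right side of (4.1), and we choose $N$ as before. □

**Theorem 4.2.** *Consider either (1.2) or (1.3), with any $\lambda_n>0$ and any coefficients satisfying (P). For all $0<\Delta\le D$, there are closed convex sets $C,Z$ in a Euclidean space, with $\operatorname{diam}C\le D$ and $\operatorname{dist}(C,Z)=\Delta$, and a run for $f=\iota_Z$ with $x_0=u=p_n=0$, such that*

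$$\limsup_{n\to\infty}\operatorname{dist}(x_n,Z)\ge K^{-1}\Delta^sD^{1-s}.$$

*Proof.* By scaling, assume that $\Delta=1$, and put $M=\lfloor\beta D/4\rfloor$. If $M\le k_0$, two singletons at distance $1$ suffice.

Otherwise, restrict the sets of Theorem 3.3 to $H_M$. Along the excursion of order $M$, we have $\|x_n\|\le M$. Hence the projected points

$$P_C(x_n-\gamma g_n)=\frac{x_{n+1}-(1-\beta)x_n}{\beta}$$

have norm at most $2M/\beta$. Intersect $C$ with the closed ball of this radius about $0$. Its diameter is now at most $D$, and the excursion is unchanged.

Steps 1 and 2 in the proof of Theorem 3.3 remain valid. We can therefore repeat this excursion infinitely often, and (3.10) gives the result. □

**Corollary 4.3.** *For fixed $\eta$, the optimal exponent in Theorems 4.1 and 4.2 decreases strictly with $\kappa=\gamma/(2-\beta)$ and satisfies*

$$r\le s<\frac{2r}{1+r}<1.$$

*Under the conditions on the coefficients in Theorem CLN(a), it equals $\sqrt{1-\eta^2}$. For (1.3) with a prescribed product $\beta\gamma=\rho<1$, it is largest exactly when $\beta=1$ and $\gamma=\rho$.*

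*Proof.* By (1.5), $\theta$ decreases strictly from $1/r$ to $0$ as $\kappa$ increases from $0$ to $1$, and $s$ increases strictly with $\theta$. Theorem CLN(a) has $\beta=\gamma=1$, so $\theta=0$. For fixed $\rho$, the number $\kappa=\rho/(\beta(2-\beta))$ is smallest exactly at $\beta=1$. □

*Remark 4.4.* When $C=H$, the iteration (1.4) depends only on $\beta\gamma$. Corollary 4.3 shows that the position of the relaxation matters for general $C$. Outer relaxation alone, as in [5], has $\gamma=1$ and thus $\kappa>1/2$. The inner relaxation of [1], with $\beta=1$ and $\gamma\le1/2$, therefore has a better stability exponent than every such choice. No choice of $\beta,\gamma\in(0,1]$ gives a dimension-independent bound proportional to $\Delta$.
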